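# How Many Radii Does It Take to Locate a Difference Between Populations of Persistence Diagrams? Sharp Exponents for Prespecified Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

A simultaneous landmark band reports neighborhoods in which one population of persistence diagrams has more expected weighted mass than another. We determine how its radii limit the differences it can find with $N$ diagrams. For the rates, diagrams have bounded cardinality, and the mean measures have densities that are bounded above and below and differ only in a fixed interior square. Separation is measured by the 1-Wasserstein distance, and rates hold up to logarithms.

With $k$ prespecified radii, the optimal rate is $N^{-k/(2k+2)}$. The lower bound covers every procedure that controls the probability of reporting a wrong sign, however it chooses centers from the data. The multiplier band on a dense grid attains it. For the five multipliers $\{\frac12,\frac1{\sqrt2},1,\sqrt2,2\}$ of Bagchi et al. and the best prespecified base radius, the rate is $N^{-3/11}$. Two well-separated radii therefore do better. The exponent $3/11$ is arithmetic: it would be $1/4$ if the multipliers were rational.

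We also prove a population result that needs no density assumption. With all centers available, the radii $r,\sqrt2r,2r$ give a nonzero contrast within $20r$ of every point of the changed support that is far enough from the frame boundary. No two multipliers have such a property.

## 1 Introduction

Bagchi et al. (2026a) compare two populations of diagrams through tent-weighted counts, calibrated jointly over centers and radii. A single prespecified radius performed best in their main simulations, and they propose several radii when the scale is uncertain. Their detection guarantee starts from a large contrast at a tested landmark, and their lower bound concerns a fixed disjoint family. These results leave open how far apart two mean measures can be while no neighborhood can be reported. The authors also leave open the recovery of the changed support.

Minimax results for diagram populations are available for global tests (Bagchi et al., 2026c; Han et al., 2026). Planar distributions at Wasserstein distance $\varepsilon$ can be distinguished with $\varepsilon^{-2}$ observations, up to logarithms, using all dyadic scales (Do Ba et al., 2011). Optimal scans also use a growing range of scales (Dümbgen and Spokoiny, 2001; Walther, 2010; Rohde, 2011). Closest to our question, Bagchi et al. (2026b) show that capped tents at all dyadic radii control the transport distance, and observe that a single radius distorts it. We are not aware of earlier sharp rates under a restriction on the radii.

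Two ideas come from other settings. Diophantine approximation governs boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006). Integrals over squares of three pairwise incommensurable sizes determine a function (Berenstein and Taylor, 1977), also locally (Berenstein et al., 1990). Tents behave differently from square indicators: two of our three radii are commensurable.

**This paper.** We give lower bounds and show that the band matches them. The rates require Assumption 1 and hold up to logarithms.

(i) *The number of radii* (Theorem 1). With $k$ prespecified radii, reporting a signed neighborhood at separation $\varepsilon$ takes $\varepsilon^{-2-2/k}$ diagrams. Pilot-fitted centers and cross-fitting cannot improve the exponent.

(ii) *Fixed multipliers* (Theorem 2). For the geometric grid in $[r/2,2r]$ with $d$ radii per octave, the best prespecified $r$ gives the rate $N^{-3d/(10d+2)}$. The published grid has $d=2$.

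(iii) *Three radii reach the changed support* (Theorem 3). At the population level and away from the frame boundary, the spatial bound of Bagchi et al. (2026a, Proposition 2) has a converse for $\{1,\sqrt2,2\}$. It has none for two multipliers or for rational multipliers.

## 2 Local contrasts

**Diagrams and landmark responses.** We place a feature at
$$y=(y_1,y_2)=\tfrac12(\text{birth}+\text{death},\ \text{death}-\text{birth}).$$
The unit frame becomes $\mathbb T=\{0<y_2\le\min(y_1,1-y_1)\}$, of area $1/4$. The birth–death $\ell_\infty$ distance becomes $|\cdot|_1$. Diagrams have at most $n$ points, with $n\ge1$ fixed.

A landmark is a pair $(p,\rho)$ with $p\in\mathbb T$ and $0<\rho\le p_2$. For diagram laws $P,Q$ with mean counting measures $\bar\mu_P,\bar\mu_Q$, put
$$\varphi_{p,\rho}(y)=\Big(1-\frac{|y-p|_1}{\rho}\Big)_+,\qquad \Phi_{p,\rho}(D)=\sum_{y\in D}\varphi_{p,\rho}(y),\qquad \delta_{p,\rho}=\int\varphi_{p,\rho}\,d(\bar\mu_P-\bar\mu_Q).$$
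These are the responses and contrasts of Bagchi et al. (2026a) with weight $1/\rho$. The *neighborhood* of the landmark is $\{\varphi_{p,\rho}>0\}$.

**Sampling and separation.** We observe independent samples of $m$ diagrams from $P$ and $m'$ from $Q$. Here $N=m+m'$ and $\lambda_0\le m/N\le1-\lambda_0$ for a fixed $\lambda_0>0$. Fix $M\ge3$ and a closed square $\Omega$ in the interior of $\mathbb T$, with sides parallel to the $y$ axes. Let $\Omega'$ be the concentric square of half the side.

**Assumption 1 (Bounded densities).** Both mean measures have densities with values in $[1/M,M]$ on $\mathbb T$. The difference $g$ of these densities vanishes outside $\Omega$.

Let $\mathcal P$ be the class of such pairs. Dependence within a diagram is unrestricted. Separation is the partial 1-Wasserstein distance (Divol and Lacombe, 2021), in its dual form
$$\mathrm{OT}(g)=\sup\Big\{\int fg:\ f\text{ is 1-Lipschitz for }|\cdot|_1\text{ and vanishes on }\{y_2=0\}\Big\}.$$
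Positive constants $c,C$ may change between occurrences. They depend only on quantities held fixed, including the number of radii or the multiplier set.

## 3 Inference and neighborhood choice

**Reporting rules.** A deterministic set $R_N$ of nominal radii gives the capped landmarks
$$\mathcal L(R_N)=\{(p,\min(r,p_2)):p\in\mathbb T,\ r\in R_N\}.$$
A *rule on $R_N$* is any measurable, possibly randomized function of the two samples that returns a finite list of landmarks in $\mathcal L(R_N)$, each with a sign $s$. The list may be empty. The rule *errs* if some entry has $s\delta_{p,\rho}\le0$.

Fix $0<\alpha<1/2$. A sequence of rules has *level $\alpha$* if $\limsup_N\sup_{\mathcal P}\mathbb P(\text{error})\le\alpha$. Its *power at separation $\varepsilon$* is the infimum of $\mathbb P(\text{nonempty list})$ over pairs in $\mathcal P$ with $\mathrm{OT}(g)\ge\varepsilon$.

A uniformly valid simultaneous band gives such a rule by listing the intervals that exclude zero. A rule may also fit its centers, or select radii within $R_N$, on any part of the data.

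**A simultaneous band.** Our upper bounds use the band of Bagchi et al. (2026a). Take every $\rho\in R_N$ and every $p\in N^{-1}\mathbb Z^2$ whose neighborhood meets $\Omega$. With $\widehat\delta$ the difference of sample means, put
$$Z_{p,\rho}=\sqrt{mm'/N}\;\widehat\delta_{p,\rho}/\rho .$$
Report the coordinates with $|Z_{p,\rho}|>\widehat c_\alpha$. Here $\widehat c_\alpha$ is the Gaussian multiplier critical value for $\max|Z_{p,\rho}|$, and the number of multiplier draws tends to infinity.

**Exponents.** We say that the sequence $R_N$

- is *limited to* $\beta$ if every level-$\alpha$ rule on $R_N$ has power at most $2\alpha+o(1)$ at separation $N^{-\beta}\log^{-4}N$;
- *attains* $\beta$ if the band on $R_N$ has level $\alpha$ and power tending to one at separation $N^{-\beta}\log N$.

## 4 Theory

Proofs are in Appendix A. The first result turns a function with small contrasts into a lower bound for every rule.

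**Proposition 1 (Small contrasts cannot be signed).** *Let $0<\beta<1/2$. Suppose the functions $g_N$ vanish outside $\Omega'$ and satisfy $|g_N|\le C$, $\mathrm{OT}(g_N)\ge cN^{-\beta}$, and*
$$\Big|\int\varphi_{p,\rho}\,g_N\Big|\le C\rho N^{-1/2}\qquad\text{for all }(p,\rho)\in\mathcal L(R_N).$$
*Then $R_N$ is limited to $\beta$. The same implication holds along any infinite set of budgets $N$.*

Indistinguishability from the null cannot give this bound, because a global test can detect differences of this size. Instead we add a weak random perturbation. It leaves the populations separated but makes the sign of every available contrast unpredictable from the data. The construction uses diagrams with at most one point.

**Theorem 1 (The price of $k$ radii).** *Fix $k\ge1$. Every deterministic sequence with $|R_N|\le k$ is limited to $k/(2k+2)$. The radii $\{t,t^2,\dots,t^k\}$ with $t=N^{-1/(2k+2)}$ attain this exponent.*

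We next consider fixed multipliers of a base radius. The *rank* of a finite set $H\subset(0,\infty)$ is the dimension of its span over $\mathbb Q$. The grid
$$H_d=\{2^{j/d}:j=-d,\dots,d\}$$
has rank $d$, and $H_2$ is the multiplier set of Bagchi et al. (2026a).

**Theorem 2 (Fixed multipliers).** *Let $\beta_d=3d/(10d+2)$, and let $r_N>0$ be deterministic.*

*(a) If $H$ has rank $d$, then $r_NH$ is limited to $\beta_d$ along an infinite set of budgets depending only on $H$. If $d=1$ or $H=H_d$, this holds along all budgets.*

*(b) With $r_N=N^{\beta_d-1/2}$, the radii $r_NH_d$ attain $\beta_d$.*

*(c) Any radius sets contained in $[r_N,Cr_N]$, with $C$ fixed, are limited to $3/10$.*

The five landmark procedures in the main simulations of Bagchi et al. (2026a) all draw their nominal radii from a prespecified multiple of $H_2$. Retuning that multiple, the centers, the normalization or the calibration cannot take them beyond $3/11$ at level $\alpha$. For comparison, the band recovers the global testing rate when it is given all dyadic scales.

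**Proposition 2 (Dyadic radii).** *For a sufficiently small constant $\rho_0$, the band on $\{2^{-j}:N^{-1/2}\log^4N\le2^{-j}\le\rho_0\}$ has level $\alpha$ and power tending to one at separation $N^{-1/2}\log^5N$.*

The exponent $1/2$ is optimal, since a bump of height $o(N^{-1/2})$ changes the law of a sample of one-point diagrams by $o(1)$ in Hellinger distance. The table summarizes the results.

| Prespecified radii, optimally tuned | Exponent | Diagrams needed at separation $\varepsilon$, up to logarithms |
|---|---|---|
| One radius, or fixed rational multipliers | $1/4$ | $\varepsilon^{-4}$ |
| The five multipliers $H_2$ | $3/11$ | $\varepsilon^{-11/3}$ |
| $H_d$ | $3d/(10d+2)$ | $\varepsilon^{-10/3-2/(3d)}$ |
| Two unrestricted radii | $1/3$ | $\varepsilon^{-3}$ |
| Five unrestricted radii | $5/12$ | $\varepsilon^{-12/5}$ |
| Dyadic radii | $1/2$ | $\varepsilon^{-2}$ |

**What two radii cannot see.** Let $S=\operatorname{supp}|\bar\mu_P-\bar\mu_Q|$. A landmark with nonzero contrast is always close to $S$. Whether every point of $S$ is close to such a landmark depends on the multipliers.

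**Theorem 3 (Reaching the changed support).** *Let $r>0$.*

*(a) Let $P,Q$ be arbitrary diagram laws, and let $\theta\in(1,2)$ be an algebraic irrational, such as $\sqrt2$. Suppose $y\in S$ and $\{y':|y'-y|_\infty\le12r\}\subset\mathbb T$. Then $\delta_{p,\rho}\ne0$ for some landmark with $\rho\in\{r,\theta r,2r\}$ and $|p-y|_1<20r$.*

*(b) Suppose $H$ has at most two elements or has rank one. Then some pair in $\mathcal P$ has $S=\Omega$, while $\delta_{p,\rho}=0$ whenever $\rho\in rH$ and the neighborhood is contained in $\Omega$.*

In case (b), every correctly reported neighborhood crosses the boundary of $\Omega$, at any sample size. For small $r$, almost all of the changed region is missed.

## 5 Discussion

For the radius designs above, the multiplier band already has the optimal exponent. A polynomial gain must come from the radii, and spreading them over scales gains more than refining a bounded range. Appendix B gives a related limit on the transport certificate.

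These are asymptotic worst-case statements, and the constants in Theorem 2 depend on $H$. They do not contradict the good performance of one radius for a change of known scale. The lower bounds do not cover radii fitted outside a prespecified set, or global tests that sign no neighborhood. We have not optimized the logarithms or the constant $20$, and Theorem 3(a) gives no sample size.

## Appendix A. Proofs of the main results

Write $\langle x\rangle=\operatorname{dist}(x,2\pi\mathbb Z)$, and let $|z|$ be the maximum norm of a frequency $z\in\mathbb R^2$. Choose $\rho_0$ so small that every neighborhood of radius at most $\rho_0$ that meets $\Omega$ lies in $\mathbb T$. For a finite $R\subset(0,\rho_0]$, put
$$\Theta_R(g)=\sup_{p\in\mathbb R^2,\ \rho\in R}\rho^{-1}\Big|\int\varphi_{p,\rho}\,g\Big|.$$

### A.1 Calibration with shrinking radii

**Lemma A.1.** *Let $\rho_0$ be sufficiently small, $R_N\subset[N^{-1/2}\log^4N,\rho_0]$ and $|R_N|\le C\log N$. The band has level $\alpha$. Its list is nonempty with probability tending to one along every sequence in $\mathcal P$ with $\sqrt{N/\log N}\,\Theta_{R_N}(g)\to\infty$.*

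*Proof.* We have $0\le\Phi_{p,\rho}\le n$ and $\Phi_{p,\rho}(D)^2\ge\sum_{y\in D}\varphi_{p,\rho}(y)^2$. Hence, under either law,
$$c\rho^2-C\rho^4\le\operatorname{Var}\Phi_{p,\rho}\le n\,\mathbb E\Phi_{p,\rho}\le C\rho^2 .$$
The $\ell\le CN^3$ coordinates $\Phi_{p,\rho}/\rho$ thus have variances between two positive constants. They are bounded by $B_N=C\sqrt N\log^{-4}N$.

Under these conditions, Proposition 2.1 of Chernozhukov et al. (2017) bounds the Gaussian approximation error over rectangles by
$$C\{B_N^2\log^7(\ell N)/N\}^{1/6}=o(1).$$
Their Theorem 4.1 and Remark 4.1 bound the multiplier approximation error by $C\eta^{1/3}\log^{2/3}\ell$, where $\eta$ is the largest entrywise error of the estimated covariance. Bernstein's inequality gives $\eta=O_{\mathbb P}(B_N\sqrt{\log N/N})=O_{\mathbb P}(\log^{-7/2}N)$, so this error is $o_{\mathbb P}(1)$.

The Gaussian maximum has a continuous distribution function, whose value at $\widehat c_\alpha$ therefore tends to $1-\alpha$ in probability. Simultaneous coverage tends to $1-\alpha$, uniformly over $\mathcal P$. No sign is wrong on the coverage event.

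A Gaussian union bound gives $\widehat c_\alpha=O_{\mathbb P}(\sqrt{\log N})$. Rounding a center to the grid changes $\delta_{p,\rho}/\rho$ by $O(1/N)$, since $g$ is bounded. Some deterministic coordinate therefore has $|Z_{p,\rho}|\ge c\sqrt N\,\Theta_{R_N}(g)-O_{\mathbb P}(1)$. ∎

### A.2 Fourier estimates

Let $\psi(x)=\sin x/x$. For $z=(u,v)$, integrating first in $y_2$ gives
$$F(z):=\int\varphi_{0,1}(y)e^{-iz\cdot y}dy=\frac4{v^2}\int_0^1\cos(us)\{1-\cos(v-vs)\}\,ds=4\,\frac{\psi(u)-\psi(v)}{v^2-u^2}.\tag{1}$$
The function $F$ is smooth, symmetric in $u,v$ and even in each. It and its gradient are bounded, and $F(z)\ge\frac23\cos1$ for $|z|\le1$. Along one line it has triple zeros:
$$F(x,2x)=\frac{4\sin x\,(1-\cos x)}{3x^3}.\tag{2}$$

Apply $\psi(2x)^2=\psi(x)^2-x^2\psi(x)^4$ at $x=u$ and $x=v$ to obtain
$$(v^2-u^2)\psi(u)^4=v^2\{\psi(u)^4-\psi(v)^4\}-\{\psi(u)^2-\psi(v)^2\}+\{\psi(2u)^2-\psi(2v)^2\}.$$
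Division by $v^2-u^2$, and continuity, give the identity
$$\psi(u)^4=\tfrac14\{\psi(u)+\psi(v)\}\{v^2\psi(u)^2+v^2\psi(v)^2-1\}F(z)+\{\psi(2u)+\psi(2v)\}F(2z).\tag{3}$$

**Lemma A.2.** *For all $z\in\mathbb R^2$, $|F(z)|+|F(2z)|\ge\frac13|\psi(|z|)|^3$.*

*Proof.* Assume $|v|\le|u|$, and call the left side $A$. If $u^2A\ge|\psi(u)|$, then $A\ge|\psi(u)|^3$, because $u^2\psi(u)^2\le1$.

Otherwise (1) and $|\psi(2u)|\le|\psi(u)|$ show that $|\psi(v)|$ and $|\psi(2v)|$ are at most $2|\psi(u)|$. The second brace in (3) lies in $[-1,1]$. Thus $\psi(u)^4\le3|\psi(u)|A$. ∎

**Lemma A.3.** *Let $g$ come from a pair in $\mathcal P$. If $\max_{\rho\in R}(1+|z|)\rho|F(\rho z)|\ge t$ for all $|z|\le\Lambda$, then*
$$\mathrm{OT}(g)\le C\sqrt{|R|}\,\Theta_R(g)/t+C/\Lambda .$$

*Proof.* Multiply an admissible $f$ by a fixed smooth cutoff equal to one on $\Omega$. The product has bounded $H^1$ norm, so
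$$\mathrm{OT}(g)^2\le C\int|\widehat g(z)|^2(1+|z|)^{-2}dz.$$
The region $|z|>\Lambda$ contributes at most $C\Lambda^{-2}$. The function $p\mapsto\rho^{-1}\int\varphi_{p,\rho}g$ has uniformly bounded support and Fourier transform $\rho F(\rho z)\widehat g(z)$. By Plancherel's theorem, the region $|z|\le\Lambda$ contributes at most
$$Ct^{-2}\sum_{\rho\in R}\int|\rho F(\rho z)\widehat g(z)|^2dz\le Ct^{-2}|R|\,\Theta_R(g)^2.\qquad∎$$

Fix a nonzero smooth function $\chi\ge0$ supported in $\Omega'$. For $u\ge1$, define the wave
$$W_u(y)=u\,\chi(y)\cos\{u(y_1+2y_2)\}.$$

**Lemma A.4.** *We have $\mathrm{OT}(W_u)\ge c$. For every landmark, with $x=\rho u$,*
$$\rho^{-1}\Big|\int\varphi_{p,\rho}W_u\Big|\le C\,E(\rho,u),\qquad E(\rho,u):=\frac{\langle x\rangle^3}{x^2}+\frac1{u(1+x)}\le\frac C{x^2}.$$

*Proof.* The function $f=cW_u/u^2$ is admissible, and $\int fW_u=c\int\chi^2\cos^2\{u(y_1+2y_2)\}$. This integral is positive and continuous in $u$, and has a positive limit as $u\to\infty$.

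By Fourier inversion for $\chi$, the left side of the display is at most
$$Cx\int|\widehat\chi(w)|\,\big|F((x,2x)+\rho w)\big|\,dw.$$
Within distance $x/10$ of $(x,2x)$, formula (1) gives $|\nabla F|\le C(1+x)^{-3}$. The region $|w|\le u/10$ thus contributes at most
$$Cx|F(x,2x)|+Cx\rho(1+x)^{-3}\le CE(\rho,u),$$
by (2). Since $\widehat\chi$ decays rapidly and $x\le u$, the remaining region contributes at most $Cu^{-9}\le CE(\rho,u)$. The bound $E\le C/x^2$ follows from $\langle x\rangle\le\pi$ and $x\le u$. ∎

### A.3 Unpredictable signs: proof of Proposition 1

*1. The prior.* Divide $\Omega$ into $J^2$ square cells, where $J=\lceil\sqrt N\rceil$. Their side is $\tau\asymp N^{-1/2}$. Put $a=\log^{-3}N$ and $b=\log^{-2}N$. For independent $\sigma_i$ uniform on $[-1,1]$, let
$$g_\sigma=a\,g_N+b\sum_i\sigma_i\mathbf 1_{\text{cell }i}.$$
Let $P_\sigma$ and $Q$ be the laws of diagrams with at most one point and mean densities $2+g_\sigma$ and $2$. For large $N$ these densities lie in $[1,3]$, so their masses are below one and $(P_\sigma,Q)\in\mathcal P$.

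Choose an admissible $f$ with $\int fg_N\ge cN^{-\beta}$. The random part of $\int fg_\sigma$ is centered, with standard deviation $O(bN^{-1/2})=o(aN^{-\beta})$. Hence, with prior probability tending to one,
$$\mathrm{OT}(g_\sigma)\ge N^{-\beta}\log^{-4}N.\tag{4}$$

*2. A product posterior.* Generate a Poisson$(N)$ number of diagrams from $P_\sigma$ and give the first $m$ to the rule. There are enough with probability $1-o(1)$. Up to a random ordering, this sample consists of a Poisson process $\Pi$ of intensity $N(2+g_\sigma)$ and an independent Poisson number of empty diagrams, with mean $N(\frac12-\int g_\sigma)$.

Replace that mean by $N(\frac12-a\int g_N)$. Poisson laws with means $\lambda,\lambda'$ are within $|\sqrt\lambda-\sqrt{\lambda'}|$ in total variation. The joint law of $\sigma$ and the data therefore changes by at most
$$C\sqrt N\,b\tau^2\,\mathbb E\Big|\sum_i\sigma_i\Big|=O(b).$$
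After this replacement, the reported list is independent of $\sigma$ given $\Pi$.

Given $\Pi$, the $\sigma_i$ are independent, with densities on $[-1,1]$ proportional to
$$s\mapsto e^{-Nb\tau^2s}\prod_{y\in\Pi\cap\text{cell }i}\{2+ag_N(y)+bs\}.$$
If cell $i$ contains $\nu_i$ points, the logarithmic derivative is bounded in absolute value by $Cb(1+\nu_i)$. The posterior mean therefore satisfies $|\bar\sigma_i|\le Cb(1+\nu_i)$.

Each $\nu_i$ is stochastically dominated by a Poisson variable of bounded mean. Thus $\max_i\nu_i\le\log N$ with probability tending to one. Under the joint law, the $\bar\sigma_i$ are independent and centered. Bernstein's inequality for subexponential variables gives, for every unit vector $e$,
$$\mathbb P\Big\{\Big|\sum_ie_i\bar\sigma_i\Big|>Cbx\Big\}\le2e^{-x},\qquad x\ge1.\tag{5}$$

*3. Uniformity over landmarks.* Put $w_i=\int_{\text{cell }i}\varphi_{p,\rho}$. When $w\ne0$, let $e=w/|w|_2$. We claim that, with probability tending to one,
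$$\sup_{p,\rho}\Big|\sum_ie_i\bar\sigma_i\Big|\le C/\log N.\tag{6}$$
If the neighborhood meets $\Omega$ in a set of $|\cdot|_1$-diameter below $\tau$, at most four $w_i$ are nonzero. The bound on $\max\nu_i$ then suffices.

Otherwise the intersection contains points $y,y'$ with $|y-y'|_1\ge\tau/2$. Let $y''$ be the point nearest to $p$ in the coordinate box that they span. Then $y''\in\Omega$ and
$$2|y''-p|_1=|y-p|_1+|y'-p|_1-|y-y'|_1<2\rho-\tau/2.$$
The 1-Lipschitz function $\rho\varphi_{p,\rho}$ thus exceeds $\tau/4$ at $y''$. It follows that $\sum_i\rho w_i\ge c\tau^3$ and $|\rho w|_2\ge c\tau^4$.

The map $(p,\rho)\mapsto\rho w$ is Lipschitz, uniformly in $N$, on a bounded subset of $\mathbb R^3$. These vectors $e$ therefore have an $N^{-1}$-net of size polynomial in $N$. Apply (5) on the net with $x=C\log N$. Passing to the net costs at most $|\bar\sigma|_2/N\le J/N$. This proves (6).

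*4. The deterministic part is negligible.* For every landmark in $\mathcal L(R_N)$,
$$\Big|\int\varphi_{p,\rho}\,g_N\Big|\le C|w|_2.\tag{7}$$
To see this, we may assume that the neighborhood meets $\Omega'$. Then $\sum_iw_i\ge c\rho^2$: for small $\rho$ the neighborhood lies in $\Omega$, and for the remaining radii the bound follows by compactness. At most $C(1+\rho/\tau)^2$ weights are nonzero, so $|w|_2\ge c\min(\rho^2,\rho\tau)$. The hypotheses bound the left side of (7) by $C\min(\rho^2,\rho\tau)$.

*5. Either sign is wrong about half the time.* Condition on a realization of $\Pi$ satisfying (6) and $\max\nu_i\le\log N$. Each posterior density is $\frac12+O(1/\log N)$. Quantile coupling gives independent pairs $(\sigma_i,U_i)$ with $U_i$ uniform on $[-1,1]$ and $|\sigma_i-U_i|\le C/\log N$.

For a landmark in $\mathcal L(R_N)$ with $w\ne0$,
$$\frac{\delta_{p,\rho}}{b|w|_2}=\sum_ie_iU_i+\sum_ie_i(\sigma_i-U_i)+\frac{a\int\varphi_{p,\rho}g_N}{b|w|_2}.$$
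By (6), the second term has conditional mean and standard deviation $O(1/\log N)$. By (7), the third is $O(1/\log N)$. The first is symmetric and has density at most one, since hyperplane sections of a unit cube have volume at most $\sqrt2$ (Ball, 1986).

Either sign is therefore wrong with conditional probability at least $\frac12-o(1)$, uniformly over these landmarks. If $w=0$, then $\delta_{p,\rho}=0$ and both signs are wrong. Applying this to the first entry of the list gives, on average over the prior,
$$\alpha+o(1)\ge\mathbb P(\text{error})\ge\tfrac12\mathbb P(\text{nonempty list})-o(1).$$
Hence some $\sigma$ satisfying (4) has $\mathbb P(\text{nonempty list})\le2\alpha+o(1)$. Nothing changes along a subsequence of budgets. ∎

### A.4 The number of radii: proof of Theorem 1

For the exponent $\beta$ under consideration, put $\varepsilon=N^{-\beta}$ and $t=N^{\beta-1/2}$, so that $\varepsilon t=N^{-1/2}$. Proposition 1 shows that $R_N$ is limited to $\beta$ if one of the following holds at each budget.

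- **(L1)** All radii in $R_N$ are at most $Ct$. Take $g_N=\varepsilon\chi$, whose contrasts are at most $C\varepsilon\rho^2$.
- **(L2)** Some $1\le u\le C/\varepsilon$ has $E(\rho,u)\le Ct$ for every landmark in $\mathcal L(R_N)$ whose neighborhood meets $\Omega'$. Take $g_N=\varepsilon W_u$ and use Lemma A.4.

A capped landmark has $\rho=p_2$, so its neighborhood lies in $\{y_2<2\rho\}$. If it meets $\Omega'$, then $\rho\ge c$ and $E(\rho,u)\le Cu^{-2}$.

For upper bounds, suppose that $R_N$ is as in Lemma A.1, that $|R_N|$ is bounded, and that
$$\max_{\rho\in R_N}(1+|z|)\rho|F(\rho z)|\ge ct\qquad\text{for }|z|\le1/\varepsilon.\tag{8}$$
By Lemma A.3, $\mathrm{OT}(g)\ge\varepsilon\log N$ implies $\Theta_{R_N}(g)\ge cN^{-1/2}\log N$. Lemma A.1 then shows that $R_N$ attains $\beta$.

Now let $\beta=k/(2k+2)$, so that $\varepsilon=t^k$.

*Lower bound.* We use Dirichlet's theorem (Schmidt, 1980): for real $x_1,\dots,x_j$ and an integer $G\ge1$, some integer $1\le q\le G^j$ has $\langle qx_i\rangle\le2\pi/G$ for all $i$.

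If all radii are at most $t$, use (L1). Otherwise take $r_1\in R_N$ with $r_1>t$, and a multiple $u_0$ of $2\pi/r_1$ in $[1/t,(1+2\pi)/t]$. Apply Dirichlet's theorem with $G=\lceil1/t\rceil$ to the numbers $u_0r$, for the at most $k-1$ other radii $r$. Then $u=qu_0$ satisfies
$$1/t\le u\le Ct^{-k},\qquad\langle ru\rangle\le2\pi t\quad\text{for all }r\in R_N.$$
Since $\langle x\rangle\le x$, we have $E(r,u)\le\langle ru\rangle+1/u\le Ct$. Capped landmarks have $E\le Ct^2$. Thus (L2) holds.

*Upper bound.* For $|z|\le t^{-k}$, take the smallest $j\ge1$ with $t^j|z|\le1$. Then $j\le k$, $F(t^jz)\ge c$ and $(1+|z|)t^j\ge t$. This is (8). ∎

### A.5 Fixed multipliers: proof of Theorem 2

We keep the notation $\varepsilon,t$ and write $r=r_N$. In (a) and (c), condition (L1) covers $r\le t$, so we assume $r>t$ there.

*1. Part (c).* Here $\beta=3/10$ and $(\varepsilon/t)^2=t$. With $u=1/\varepsilon$, every relevant landmark has $\rho u\ge ct/\varepsilon$. Hence $E\le Ct$ and (L2) holds.

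*2. Rank one.* Here $\beta=1/4$ and $\varepsilon=t$. All elements of $H$ are integer multiples of some $h_0>0$. A multiple $u$ of $2\pi/(h_0r)$ in $[1/t,C/t]$ gives (L2). For (b), the radius $t$ alone gives (8).

From now on let $d\ge2$ and $\beta=\beta_d$. Put
$$\gamma=3+\frac3{d-1}\in(3,6],\qquad K=N^{1/(4\gamma-2)}.$$
Then $\beta=\gamma/(4\gamma-2)$, $\varepsilon=K^{-\gamma}$ and $t=K^{1-\gamma}$.

*3. An arithmetic estimate.* With $\vartheta=2^{1/d}$,
$$\max_{0\le j<d}\operatorname{dist}(\vartheta^jx,\pi\mathbb Z)\ge cx^{-1/(d-1)},\qquad x\ge1.\tag{9}$$
We recall the classical norm argument of Perron (see Schmidt, 1980). Let $m_j$ be an integer nearest to $\vartheta^jx/\pi$, and let $\eta$ be the largest rounding error. If all $m_j$ vanish, then $\eta\ge1/\pi$.

Otherwise $\sum_jm_j\vartheta^{d-1-j}$ is a nonzero algebraic integer of size $O(x)$. Its other $d-1$ conjugates replace $\vartheta$ by $\zeta\vartheta$, where $\zeta^d=1\ne\zeta$. Each is $O(\eta)$, since $\sum_j\zeta^{d-1-j}=0$. The norm is a nonzero integer, so $1\le Cx\eta^{d-1}$. This proves (9).

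*4. Part (b).* For $|z|\ge2$, apply Lemma A.2 at $\vartheta^jz/2$ for $0\le j<d$, and use (9) with $x=|z|/2$. For $|z|\le2$, use $F(z/2)\ge c$. Together these give
$$\max_{h\in H_d}|F(hz)|\ge c(1+|z|)^{-\gamma}.$$
With $r=t$, the left side of (8) is at least $ct(1+|z|)(1+t|z|)^{-\gamma}$. This is at least $ct$ for $|z|\le1/t$. For $1/t\le|z|\le1/\varepsilon$, it is at least $c(t|z|)^{1-\gamma}\ge cK^{1-\gamma}=ct$.

*5. Good budgets.* Call $N$ good if there is $\xi$ with
$$cK\le\xi\le CK,\qquad\langle h\xi\rangle\le CK^{-1/(d-1)}\quad\text{for all }h\in H.\tag{10}$$
Let $h_1,\dots,h_d>0$ be a basis of the additive group generated by $H$. For each $G$, Dirichlet's theorem applied to $2\pi h_j/h_1$, $j\ge2$, gives $1\le q\le G^{d-1}$ such that $\xi=2\pi q/h_1$ satisfies
$$\langle h\xi\rangle\le C/G\le Cq^{-1/(d-1)}\quad\text{for all }h\in H.$$
As $G\to\infty$ we have $q\to\infty$, because $h_2/h_1$ is irrational. The budgets $\lceil q^{4\gamma-2}\rceil$ form an infinite set of good budgets.

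For $H=H_d$ and any large $N$, take $G=\lceil K^{1/(d-1)}\rceil$. Then $\xi\le CK$, and (9) forces $\xi\ge cK$. So every large budget is good.

*6. Part (a) at a good budget.* Suppose first that $t<r\le tK^2$. Since $tK^2\to0$, no capped neighborhood meets $\Omega'$ for large $N$. Take $u=\xi/r$, which lies in $[1,C/\varepsilon]$. By (10),
$$E(hr,u)\le CK^{-2-3/(d-1)}+CrK^{-2}\le Ct.$$
If instead $r>tK^2$, take $u=1/\varepsilon$. Every relevant landmark, capped or not, has $\rho u\ge cK^3$. Thus $E\le CK^{-6}\le Ct$, since $\gamma\le6$. In both cases (L2) holds. ∎

### A.6 Dyadic radii: proof of Proposition 2

Put $\Lambda=1/\min R_N\asymp\sqrt N\log^{-4}N$. For $|z|\le\Lambda$, the largest $\rho\in R_N$ with $\rho|z|\le1$ has $(1+|z|)\rho F(\rho z)\ge c$. At the stated separation, Lemma A.3 gives $\Theta_{R_N}(g)\ge cN^{-1/2}\log^{9/2}N$. Apply Lemma A.1. ∎

### A.7 The changed support: proof of Theorem 3

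*1. The three radii have no common real zero.* Suppose $F(z)=F(2z)=F(\theta z)=0$ with $z=(u,v)\in\mathbb R^2$. Identity (3) and its mirror image give $\psi(u)=\psi(v)=0$. Thus $z=\pi(j,j')$ for nonzero integers $j,j'$, which we may take positive.

If $j=j'$, the limit in (1) is $-2\cos u/u^2\ne0$, a contradiction. If $j\ne j'$, then $F(\theta z)=0$ reads
$$j'\sin(\pi\theta j)=j\sin(\pi\theta j').$$
This makes $e^{i\pi\theta}$ a root of a nonzero integer polynomial. By the Gelfond–Schneider theorem, every value of $a^\theta$ is transcendental when $a\ne0,1$ is algebraic and $\theta$ is an algebraic irrational (Baker, 1975). Taking $a=-1$ gives a contradiction.

*2. Part (a).* Translate and rescale so that $y=0$ and $r=1$. The hypothesis ensures that the cap is inactive at all centers with $|p|_\infty<10$. Suppose that all three contrasts vanish at all these centers.

Let $f$ be a mollification of $\bar\mu_P-\bar\mu_Q$ at any scale below $1/2$. Then $\varphi_{0,h}*f=0$ on $\{|\cdot|_\infty<9.5\}$ for $h\in\{1,\theta,2\}$.

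The function $\psi(u)$ is the Fourier transform of the uniform law on $[-1,1]\times\{0\}$. Both coefficients in (3) are therefore transforms of distributions supported in $[-3,3]^2$. Define
$$D_1f(y)=f(y_1+1,y_2)-f(y_1-1,y_2),$$
and define $D_2$ likewise in the second variable. Multiplying (3) by $u^4$, and using symmetry, gives
$$D_1^4f=D_2^4f=0\qquad\text{on }V=\{|\cdot|_\infty<6.5\}.$$

On each coset of $2\mathbb Z^2$, the restriction of $f$ to $V$ is thus a polynomial of degree at most three in each variable. Let $\tilde f$ extend $f|_V$ to the plane by these polynomials. Lagrange interpolation shows that $\tilde f$ is continuous and has polynomial growth. It satisfies both difference equations everywhere.

The functions $\varphi_{0,h}*\tilde f$ satisfy the same equations. They vanish on $[-4,4]^2$, which contains a $4\times4$ block of every coset, so they vanish everywhere. The Fourier transform of the tempered distribution $\tilde f$ is therefore supported on the common real zeros of $F(z)$, $F(\theta z)$ and $F(2z)$.

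By Step 1, $\tilde f=0$. Letting the mollification scale tend to zero shows that $\bar\mu_P=\bar\mu_Q$ on $V$, contradicting $0\in S$. Finally, $|p|_\infty<10$ implies $|p|_1<20$.

*3. Part (b).* It suffices to find a real $z$ with $F(hz)=0$ for all $h\in H$. Indeed, take diagrams with at most one point and mean densities $2+\mathbf 1_\Omega(y)\cos(z\cdot y/r)$ and $2$. Then $S=\Omega$, and a neighborhood inside $\Omega$ has contrast $\rho^2F(\rho z/r)\cos(z\cdot p/r)$.

If $H\subset h_0\mathbb N$, take $z=(2\pi/h_0)(1,2)$ and use (2). After rescaling, the remaining case is $H=\{1,\theta\}$ with $\theta>0$ an arbitrary irrational. For $z=(a-s,a+s)$ with $a>s>0$, formula (1) shows that $F(hz)=0$ exactly when
$$A_h(a,s):=\cos(ha)\sin(hs)-\frac sa\sin(ha)\cos(hs)=0.$$

By irrationality, there are arbitrarily large $a_0$ with $\cos(\theta a_0)=0$ and $|\cos a_0|\ge1/2$. Choose $0<\kappa<\min(1,1/\theta)$, depending only on $\theta$, so that $|\cos a|$ and $|\sin(\theta s)|$ stay bounded away from zero on the square $|a-a_0|\le\kappa$, $|s-\pi|\le\kappa$.

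For large $a_0$, the function $A_1$ has opposite signs on the sides $s=\pi\pm\kappa$. The function $A_\theta$ has opposite signs on the sides $a=a_0\pm\kappa$. The Poincaré–Miranda theorem gives a common zero in the square. ∎

## Appendix B. The transport certificate

Bagchi et al. (2026a, Corollary B.1) give a lower confidence bound for the bottleneck transport distance between padded mean measures. On the coverage event, their bound is at most $n^{-1}\sup\rho|\delta_{p,\rho}|$.

The distance itself is at least $\mathrm{OT}(g)/(2n)$. This is because an admissible $f$ is 2-Lipschitz for their ground metric, and padded couplings have mass $n$. The next result shows that no choice of landmarks avoids a cubic loss.

**Proposition B.1.** *For all sufficiently small $\varepsilon>0$, with the supremum taken over all landmarks,*
$$c\varepsilon^3\le\inf_{(P,Q)\in\mathcal P:\ \mathrm{OT}(g)\ge\varepsilon}\ \sup_{p,\rho}\rho|\delta_{p,\rho}|\le C\varepsilon^3.$$

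*Proof.* For the upper bound, take densities $2+g$ and $2$ with $g=C\varepsilon W_u$ and $u=c/\varepsilon$. Choose the constants so that $\mathrm{OT}(g)\ge\varepsilon$ and $|g|\le1$. Lemma A.4 gives
$$\rho|\delta_{p,\rho}|\le C\varepsilon\rho^2(\rho u)^{-2}\le C\varepsilon^3.$$

For the lower bound, Lemma A.2 gives
$$\int_{\rho_0/4}^{\rho_0}F(\rho z)^2d\rho\ge c\int_{\rho_0/4}^{\rho_0/2}\psi(\rho|z|)^6d\rho\ge c(1+|z|)^{-6}.$$
Repeat the proof of Lemma A.3 with this integral in place of the sum over radii. For $\Lambda\ge1$ it yields
$$\mathrm{OT}(g)\le C\Lambda^2\sup_{p,\rho}\rho|\delta_{p,\rho}|+C/\Lambda.$$
Take $\Lambda=2C/\varepsilon$. ∎
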